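# The User Capacity of Blind Spatial Signature Estimation With Random Power Loading in Large Rayleigh Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of users whose spatial signatures can be estimated through time-varying power loading is determined in a large-system limit. An array of $K$ sensors receives $N$ snapshots from $M$ users, which change their powers randomly over $P$ subblocks with relative standard deviation $\varepsilon$. We assume equal-power Rayleigh channels, Gaussian signals, a fixed sensor signal-to-noise ratio $\rho$, and $1\ll P\ll K$. Both terms of the load**

$$L=\frac{M}{KP}+\frac{(1+1/\rho)^2M^2}{\varepsilon^2KN}$$

**are assumed to have positive finite limits. We prove that $L=1$ is a sharp threshold. If $L>1$, the average correlation of every estimator with the signatures vanishes, even when the powers are known. If $L<1$ and $P$ is at least a large multiple of $\log K$, an estimator that does not know the powers attains squared correlation at least $1-L-\delta$ with every signature, for any prescribed $\delta>0$. Its cost is exponential in $P$, and polynomial when $P=O(\log K)$. With enough snapshots, the threshold approaches $KP$ users, twice the number for which the parallel factor (PARAFAC) model can be generically unique.**

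***Index Terms*—Blind spatial signature estimation, overloaded arrays, parallel factor analysis, phase transition, user capacity.**

## I. INTRODUCTION

A base station needs the spatial signatures of its users in order to form beams toward them, and the training required to learn these signatures grows with the number of users. Rong, Vorobyov, Gershman, and Sidiropoulos [1] proposed replacing training by small artificial variations of the transmit powers. The covariance matrices of $P$ subblocks then follow a PARAFAC model, which can be identifiable even when the number of users $M$ exceeds the number of sensors $K$. The basic design question is how many users this scheme supports with a given number of snapshots.

One approach to this question is algebraic. Kruskal's theorem [2], as applied in [1], covers $M\le K+P/2-1$ when $M>\max(K,P)$. Stronger generic uniqueness conditions are now available [3]. However, they concern exact covariance matrices. They do not show whether a unique decomposition survives sampling errors, or whether anything can be learned once uniqueness fails.

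A second approach is algorithmic. Generic $K\times K\times P$ arrays with a large constant $P$ can be decomposed in polynomial time up to a rank close to $2K$ [4]. Random cubic arrays can be decomposed up to rank $K^{3/2}$, apart from logarithmic factors [5], and further in subexponential time [6]. These results do not locate the statistical threshold.

A third approach is statistical. The accuracy of separating nonstationary sources is known in fixed dimension [7], and the order of its high-dimensional sample complexity was recently found in [8]. Both works assume an invertible mixing matrix, which excludes overloaded arrays. Exact Bayesian limits for matrix factorization have been proved at finite or slowly growing rank [9], [10]. At ranks comparable to the dimensions, the available analyses rely largely on nonrigorous methods [11], [12].

In this paper, we find the threshold, including its constant, for heavily overloaded Rayleigh channels with Gaussian signals. The main contribution is the converse, which applies to all estimators. It rests on a Gaussian inequality showing that the optimal estimator cannot outperform a certain ridge regression. The matching estimator uses the eigenvalue transition of spiked random matrices [13], [14]. To our knowledge, no sharp threshold was previously known for this problem.

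Section II gives the data model, and Section III states the results. The estimator is analyzed in Section IV, and the converse is proved in Section V. Sections VI and VII contain a discussion and conclusions.

## II. DATA MODEL

The array snapshots are $y(n)=As(n)+v(n)$, $n=1,\dots,N$, or

$$Y=AS+V \tag{1}$$

where $A=[a_1,\dots,a_M]\in\mathbb C^{K\times M}$ contains the spatial signatures. The block consists of $P$ subblocks $Y_1,\dots,Y_P$ of $N_s=N/P$ snapshots each. In subblock $p$, user $m$ transmits with power

$$\nu_m(p)=1+\varepsilon x_m(p).$$

We call $x_m\in\mathbb R^P$ the *pattern* of user $m$. Put $\alpha=M/K$. The following assumptions are used throughout.

- **A1:** The entries of $A$ are i.i.d. $\mathcal{CN}(0,1/K)$.
- **A2:** The $x_m(p)$ are i.i.d. from a fixed law with zero mean, unit variance, and $|x_m(p)|\le b$. The depth $\varepsilon>0$ is fixed, and $\varepsilon b<1$.
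- **A3:** Given the patterns, the signal samples are independent $\mathcal{CN}(0,\nu_m(p))$. The entries of $V$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$, where $\sigma^2=\alpha/\rho$ and $\rho\in(0,\infty)$ is fixed. The channel, the noise, and the pair consisting of patterns and signals are independent.
- **A4:** $K,P\to\infty$, $P/K\to0$, and, with $r=\alpha+\sigma^2$,

$$\frac{M}{KP}\to L_1\in(0,\infty),\qquad \frac{Kr^2}{\varepsilon^2N}=\frac{(1+1/\rho)^2M^2}{\varepsilon^2KN}\to L_2\in(0,\infty). \tag{2}$$

Thus $\rho$ is the ratio of total signal power to noise power in one sensor. Assumption A2 includes the uniform loading simulated in [1]. The *load* is $L=L_1+L_2$. By (2),

$$\alpha\asymp r\asymp P,\qquad N_s\asymp KP,\qquad N\asymp KP^2 .$$

With $Q_p=\operatorname{diag}\{\nu_1(p),\dots,\nu_M(p)\}$, the exact and sample covariance matrices are

$$R_p=AQ_pA^H+\sigma^2I,\qquad \hat R_p=Y_pY_p^H/N_s .$$

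We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Standard concentration and net arguments are taken from [17]. Whenever $\max_p|\sum_mx_m(p)|=o(M)$, they give, with probability tending to one,

$$\max_p\|R_p/r-I\|=o(1),\qquad \|AA^H/\alpha-I\|=o(1), \tag{3}$$

$$\max_p\|Y_p\|^2\le(1+o(1))rN_s,\qquad \max_m\big|\|a_m\|-1\big|=o(1). \tag{4}$$

These bounds remain valid if $\sigma^2$ is changed by a bounded factor and $r$ is changed accordingly.

## III. USER CAPACITY

Signatures can be estimated only up to scaling and permutation. We therefore use the following measure.

*Definition:* The *accuracy* of a list of unit vectors $u_1,\dots,u_J\in\mathbb C^K$ is

$$\mathrm{acc}=\frac1M\sum_{m=1}^M\max_{j}\frac{|u_j^Ha_m|^2}{\|a_m\|^2}.$$

*Theorem 1:* Assume A1–A4. Let a list of $J=e^{o(K)}$ unit vectors be computed from $Y$ and the patterns by any rule, possibly randomized. Then we have the following.

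- If $L>1$, then $\mathbb E\,\mathrm{acc}\to0$.
- If $L\le1$, then $\limsup\mathbb E\,\mathrm{acc}\le1-L_2$.

*Theorem 2:* Assume A1–A4 and $L<1$. For every $\delta>0$, there is a constant $C$ with the following property. If $P\ge C\log K$, then, with probability tending to one, the estimator of Section IV returns exactly $M$ unit vectors which, after reordering, satisfy

$$\frac{|u_m^Ha_m|^2}{\|a_m\|^2}\ge1-L-\delta,\qquad m=1,\dots,M. \tag{5}$$

The estimator uses only the matrices $\hat R_p$ and the numbers $\varepsilon$, $L$, and $\delta$. It needs $e^{CP}\operatorname{poly}(K)$ operations.

Solving $L=1$ for $M$ gives the *user capacity*

$$M_*=\frac{2KP}{1+\sqrt{1+\dfrac{4(1+1/\rho)^2KP^2}{\varepsilon^2N}}}. \tag{6}$$

Under A1–A4 and $P/\log K\to\infty$, a nonvanishing accuracy is thus attainable if $\lim M/M_*<1$ and unattainable if $\lim M/M_*>1$.

## IV. ESTIMATOR

### A. Algorithm

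Let $\mathbb S$ be the set of unit vectors $w\in\mathbb R^P$ with $\sum_pw_p=0$. For $w\in\mathbb S$, define

$$T(w)=\frac1{\varepsilon\sqrt P}\sum_{p=1}^Pw_p\hat R_p .$$

Given the channel and the patterns, the mean of this matrix is

$$\sum_mg_m(w)a_ma_m^H,\qquad g_m(w)=w^Tx_m/\sqrt P .$$

If $w$ is aligned with one pattern, that user has weight close to one. The other users and the sampling errors act as noise, with variances $L_1$ and $L_2$, respectively. This suggests the following procedure, in which $\gamma$ and $\theta$ are small constants.

- **Step 1:** Form a $\theta$-net $\mathcal W\subset\mathbb S$ of size $e^{O(P)}$.
- **Step 2:** Retain those $w\in\mathcal W$ for which $\lambda_{\max}(T(w))\ge1+L-4\gamma$.
- **Step 3:** Greedily select a maximal subset of the retained points with pairwise distances at least $1/2$.
- **Step 4:** For each selected $w$, output a unit principal eigenvector of $T(w)$.

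### B. Performance

Define $\psi(g)=g+L/g$ for $g\ge\sqrt L$, and $\psi(g)=2\sqrt L$ otherwise. This function is nondecreasing and 1-Lipschitz. We need the transition of [13], [14] with signed weights and an exponentially small failure probability.

*Lemma 1:* Let $0<L<1$ and $\gamma>0$. There are $\theta\in(0,\gamma)$ and $c>0$ such that the following holds for large $K$. Let the $\xi_j$ be i.i.d. $\mathcal{CN}(0,I_K/K)$. Let the real weights $d_j$ satisfy

$$|d_j|\le2,\qquad \Big|\sum_jd_j\Big|\le\theta K,\qquad \Big|\sum_jd_j^2-LK\Big|\le\theta K,$$

and let at most $5/\theta^2$ of them exceed $\theta$ in modulus. Put $d=\max_jd_j$ and $T=\sum_jd_j\xi_j\xi_j^H$. Then, with probability at least $1-e^{-cK}$:

- $\lambda_{\max}(T)\le\psi(d)+\gamma$;
- $\lambda_{\max}(T)\ge\psi(d)-\gamma$, provided that $\psi(d)\ge2\sqrt L+2\gamma$.

*Proof:* See the Appendix.

*Proof of Theorem 2:* Choose $\beta\in(0,1-\sqrt L)$ with $L/(1-\beta)\le L+\delta/3$. Choose $\gamma$ sufficiently small in terms of $L$, with $7\gamma/\beta\le\delta/3$. Take $\theta$ from Lemma 1, and put $\tau=\theta^2/4$. All statements below hold with probability tending to one.

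*1) Patterns.* Let $\Pi$ be the projector onto the zero-sum vectors, and let $t_m=\Pi x_m/\|\Pi x_m\|$. Since $\log M=O(\log K)$, Hoeffding's inequality shows, for large $C$, that

$$\big|\|\Pi x_m\|/\sqrt P-1\big|\le\tau,\qquad |t_m^Tt_k|\le\tau\quad(m\ne k). \tag{7}$$

If $n$ users have $|g_m(w)|>\theta$, then (7) gives $n\theta^2\le2(1+n\tau)$. Hence $n\le4/\theta^2$.

Moreover, $\|M^{-1}\sum_mx_mx_m^T-I\|=o(1)$ because $P=o(M)$, and $\mathbb E\|\sum_mx_m\|^2=MP=o(K^2P)$. Therefore, uniformly on $\mathbb S$,

$$\sum_mg_m(w)=o(K),\qquad \frac1K\sum_mg_m(w)^2=L_1+o(1).$$

*2) Sampling errors.* In subblock $p$, write $y(n)=\sqrt K R_p^{1/2}\xi_n$. The $\xi_n$ are i.i.d. $\mathcal{CN}(0,I/K)$ and independent of the channel and the patterns. Then $\hat R_p=R_p^{1/2}\Omega_pR_p^{1/2}$, where $\Omega_p$ is the sum of $(K/N_s)\xi_n\xi_n^H$ over the subblock. Define

$$T^\circ(w)=\sum_mg_m(w)a_ma_m^H+\frac r{\varepsilon\sqrt P}\sum_pw_p\Omega_p .$$

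Because $\sum_pw_p=0$,

$$T(w)-T^\circ(w)=\frac1{\varepsilon\sqrt P}\sum_pw_p\Big[R_p^{1/2}(\Omega_p-I)R_p^{1/2}-r(\Omega_p-I)\Big].$$

Condition on the matrices $R_p$, and let $\Delta=\max_p\|R_p/r-I\|=o(1)$. The quadratic form of this difference at a fixed unit vector is a sum of independent centered variables. Those in subblock $p$ have subexponential norm $O(|w_p|r\Delta/(N_s\sqrt P))$. Bernstein's inequality and a union bound over $\mathcal W$ and a net of the unit sphere in $\mathbb C^K$ give

$$\max_{w\in\mathcal W}\|T(w)-T^\circ(w)\|=O\Big(\frac{r\Delta}{\sqrt P}\Big[\sqrt{\frac K{N_s}}+\frac K{N_s}\Big]\Big)=o(1).$$

Given the patterns, $T^\circ(w)$ has the form required in Lemma 1. Indeed, the weights of the $\xi_n$ are $rKw_p/(\varepsilon\sqrt PN_s)=o(1)$. Their sum is zero, and the sum of their squares is $(L_2+o(1))K$. The lemma also applies to each matrix $T^\circ(w)-\beta a_ma_m^H$.

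There are only $(M+1)|\mathcal W|=e^{o(K)}$ such matrices. Thus the conclusions of Lemma 1 hold simultaneously for all $T(w)$ and $T(w)-\beta a_ma_m^H$, with error $2\gamma$ in place of $\gamma$.

*3) Selection.* By (7), the net point nearest to $t_m$ has $g_m(w)\ge1-2\gamma$. It is therefore retained.

Conversely, the largest weight $d$ at a retained point satisfies $\psi(d)\ge1+L-6\gamma>2\sqrt L$. Hence $d>\sqrt L$, and $d=g_m(w)$ for some user $m$. For $\sqrt L\le d\le1$,

$$\psi(1)-\psi(d)=(1-d)(1-L/d)\ge(1-d)(1-\sqrt L).$$

It follows that $g_m(w)\ge1-O(\gamma)$ and $\|w-t_m\|=O(\sqrt\gamma)$. By (7), the retained points form $M$ clusters of diameter below $1/2$, separated by more than $1/2$. Step 3 selects exactly one point from each.

*4) Accuracy.* Let $w$ be selected for user $m$, and let $u$ be its output. For $k\ne m$, we have $|g_k(w)|=O(\sqrt\gamma)<\sqrt L$. Consequently,

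$$\lambda_{\max}(T(w)-\beta a_ma_m^H)\le\psi(1-\beta)+3\gamma .$$

Evaluating the quadratic form at $u$ yields

$$\beta|u^Ha_m|^2\ge\psi(1)-\psi(1-\beta)-7\gamma=\beta\Big(1-\frac L{1-\beta}\Big)-7\gamma .$$

Together with (4), this proves (5). The operation count follows from the size of $\mathcal W$. ∎

If the patterns are known, the search is unnecessary. The same proof applies with $\mathcal W=\{t_1,\dots,t_M\}$, and the cost is then polynomial throughout the range of Theorem 2.

## V. CONVERSE BOUND

### A. Conditions on the Patterns

Let $\zeta_m=\operatorname{vec}(x_mx_m^T-I)$ and $\Lambda=\|\sum_m\zeta_m\zeta_m^T\|$. Besides boundedness, the proof uses only the properties

$$\max_p\Big|\sum_mx_m(p)\Big|=o(M),\qquad \sum_m\Big|\frac{\|x_m\|^2}P-1\Big|=o(M),\qquad \Lambda=o(MP). \tag{8}$$

Under A2, they hold with probability tending to one. The first two follow from the inequalities of Hoeffding and Markov. For the third, independence of the coordinates gives $\|\mathbb E\zeta_m\zeta_m^T\|=O(1)$, while

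$$\mathbb E\Big\|\sum_m(\zeta_m\zeta_m^T-\mathbb E\zeta_m\zeta_m^T)\Big\|_F^2=O(MP^4).$$

Thus $\mathbb E\Lambda=O(M+\sqrt MP^2)=o(MP)$, because $P\to\infty$ and $P^2=o(M)$.

Since $\mathrm{acc}\le1$, we may now fix deterministic patterns satisfying (8). In particular, Theorem 1 also holds for every bounded deterministic design with these properties.

### B. A Gaussian Inequality

Derivatives with respect to complex variables are Wirtinger derivatives. The next lemma is a finite-dimensional relative of the bounds on partially traced derivatives in free probability; see [16].

*Lemma 2:* Let $G$ be a $K\times n$ matrix of i.i.d. $\mathcal{CN}(0,1)$ entries. Let $f(G)\in\mathbb C^K$ be smooth and square integrable, together with its first derivatives. Then

$$\sum_{j=1}^n\mathbb E\Big|\sum_{i=1}^K\frac{\partial f_i}{\partial G_{ij}}\Big|^2\le K\,\mathbb E\|f\|^2+\sum_{i,l,j}\mathbb E\Big|\frac{\partial f_i}{\partial G_{lj}}\Big|^2. \tag{9}$$

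*Proof:* We work in Gaussian $L^2$. By density, it suffices to consider polynomials in $G$ and its conjugate. The adjoint of $\partial_{ij}=\partial/\partial G_{ij}$ is $\partial_{ij}^\dagger=G_{ij}-\partial/\partial G_{ij}^*$, and

$$\partial_{ij}\partial_{lk}^\dagger-\partial_{lk}^\dagger\partial_{ij}=\delta_{il}\delta_{jk}.$$

The operator $\mathcal N=\sum_{i,j}\partial_{ij}^\dagger\partial_{ij}$ has orthogonal eigenspaces with eigenvalues $0,1,2,\dots$, spanned by complex Hermite polynomials. Each $\partial_{ij}$ lowers the eigenvalue by one.

Define $(\mathcal Df)_j=\sum_i\partial_{ij}f_i$. Its adjoint is $(\mathcal D^\dagger g)_i=\sum_j\partial_{ij}^\dagger g_j$. The commutation relation and the Cauchy–Schwarz inequality give

$$\|\mathcal D^\dagger g\|^2=K\|g\|^2+\sum_{i,j,k}\langle\partial_{ij}g_k,\partial_{ik}g_j\rangle\le K\|g\|^2+\langle g,\mathcal Ng\rangle .$$

Hence $\mathcal D$ maps eigenspace $\ell$ into eigenspace $\ell-1$ with squared norm at most $K+\ell-1$. Summing over the orthogonal eigenspaces gives $\|\mathcal Df\|^2\le K\|f\|^2+\langle f,\mathcal Nf\rangle$, which is (9). ∎

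### C. Linearization of the Optimal Estimator

To apply (9) to the posterior mean, we must control its derivatives. We use the familiar device of slightly improving the observation and averaging over the improvement; see, e.g., [15].

Fix $\eta\in(0,1/2)$. Constants below may depend on $\eta$. Let $\lambda_0$ be the original value of $1/\sigma^2$, and replace it by $\lambda\in[\lambda_0,(1+\eta)\lambda_0]$. In addition, reveal

$$Z=A+W$$

where $W$ is independent of everything else, has i.i.d. $\mathcal{CN}(0,1/(hK))$ entries, and $h\in[\eta,2\eta]$.

Let $\mathbb E_o$ and $\operatorname{Cov}_o$ denote expectation and covariance given $(Y,Z)$. Define

$$\bar A=[\bar a_1,\dots,\bar a_M]=\mathbb E_oA,\qquad C_m=\operatorname{Cov}_o(a_m),\qquad q=\frac1M\mathbb E\|\bar A\|_F^2\in[0,1].$$

We use two standard facts about a vector $U$ observed in independent circular Gaussian noise of variance $1/\lambda$, when all moments are finite. First, the derivative of the posterior mean of a variable $\chi$ with respect to observation $j$ is $\lambda\operatorname{Cov}_o(\chi,U_j)$. This follows by differentiating Bayes' formula. Second, the Itô isometry for the filtering equation [18, Ch. 8] gives

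$$\frac{d}{d\lambda}\mathbb E|\mathbb E_o\chi|^2=\sum_j\mathbb E\big(|\operatorname{Cov}_o(\chi,U_j)|^2+|\operatorname{Cov}_o(\chi,U_j^*)|^2\big).$$

In particular, $q$ is nondecreasing in $\lambda$ and $h$. The average of $\lambda_0\,\partial q/\partial\lambda+\partial q/\partial h$ over the chosen rectangle is therefore at most $2/\eta$. Fix a point where this bound holds. From now on, $\sigma^2$, $r$, and $q$ refer to that point.

Let $\|\partial_Y\bar A\|_F^2$ be the sum of the squared moduli of all derivatives of $\bar A$ with respect to the entries of $Y$, and similarly for $Z$. Applying the two facts with $U=AS$ and $U=A$, and using $\lambda\asymp1/\alpha$, we obtain

$$\mathbb E\|\partial_Y\bar A\|_F^2=O(M/\alpha),\qquad \mathbb E\|\partial_Z\bar A\|_F^2=O(KM),\qquad \sum_m\mathbb E\|C_m\|_F^2=O(\alpha). \tag{10}$$

*Lemma 3:* There is an $N\times M$ matrix $\Theta$, depending only on $(Y,Z)$, such that

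$$\mathbb E\|I-S\Theta\|_F^2+K\sigma^2\,\mathbb E\|\Theta\|_F^2\le(1+h)M(1-q)+o(M). \tag{11}$$

*Proof:* Define

$$\Theta_{nm}=\frac1K\sum_i\frac{\partial\bar A_{im}}{\partial Y_{in}},\qquad \Xi_{km}=\frac1K\sum_i\frac{\partial\bar A_{im}}{\partial Z_{ik}} .$$

Condition on $S$, and regard $\bar A$ as a function of the standard Gaussian matrix

$$G=[\sqrt KA,\ V/\sigma,\ \sqrt{hK}\,W].$$

By the chain rule, the matrix with entries $K^{-1}\sum_i\partial\bar A_{im}/\partial A_{ik}$ is $D=S\Theta+\Xi$. Apply Lemma 2 to every column of $\bar A$, sum, average over $S$, and divide by $K$. This gives

$$\mathbb E\|D\|_F^2+K\sigma^2\mathbb E\|\Theta\|_F^2+h^{-1}\mathbb E\|\Xi\|_F^2\le Mq+\mathcal E/K \tag{12}$$

where

$$\mathcal E\le\mathbb E\Big[\Big(\frac{2\|S\|^2}K+\sigma^2\Big)\|\partial_Y\bar A\|_F^2+\frac{2+1/h}K\|\partial_Z\bar A\|_F^2\Big].$$

We have $\|S\|^2=O(N)$ outside an event of probability $e^{-N}$. That event contributes $o(1)$ to $\mathcal E$, since the derivatives are posterior covariances and their fixed moments grow polynomially in $K$. Using $N/K=O(\alpha^2)$ and (10), we get $\mathcal E=O(\alpha M)$. Hence $\mathcal E/K=o(M)$, because $P=o(K)$.

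On the other hand, Gaussian integration by parts gives

$$Mq=\mathbb E\operatorname{tr}(A^H\bar A)=\mathbb E\operatorname{tr}D .$$

Combining this identity with (12), we find

$$\mathbb E\|I-D\|_F^2+K\sigma^2\mathbb E\|\Theta\|_F^2+h^{-1}\mathbb E\|\Xi\|_F^2\le M(1-q)+o(M).$$

Finally, $I-S\Theta=(I-D)+\Xi$, so that

$$\|I-S\Theta\|_F^2\le(1+h)\big(\|I-D\|_F^2+h^{-1}\|\Xi\|_F^2\big).$$

This proves (11). ∎

### D. Reduction to the Khatri–Rao Matrix

Put $\kappa=Kr^2/(\varepsilon^2N)$. Then

$$(1+\eta)^{-2}L_2-o(1)\le\kappa\le L_2+o(1). \tag{13}$$

For a random $PK\times M$ matrix $\Psi$, define the posterior ridge residual

$$\mathcal J(\Psi)=\min_F\big\{\mathbb E_o\|I-\Psi^HF\|_F^2+\kappa\|F\|_F^2\big\}$$

where $F$ may depend only on $(Y,Z)$. With $\bar\Psi=\mathbb E_o\Psi$,

$$\mathcal J(\Psi)=M-\operatorname{tr}\big[\bar\Psi^H(\mathbb E_o[\Psi\Psi^H]+\kappa I)^{-1}\bar\Psi\big]\in[0,M]. \tag{14}$$

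Since $\mathbb E_o[\Psi\Psi^H]\succeq\bar\Psi\bar\Psi^H$, the minimizer has $\|F\|\le\kappa^{-1/2}$. Using the minimizer for one matrix as a trial solution for another gives

$$\big|\mathcal J(\Psi)^{1/2}-\mathcal J(\Psi')^{1/2}\big|\le\big(\mathbb E_o\|\Psi-\Psi'\|_F^2/\kappa\big)^{1/2}. \tag{15}$$

Let $\Phi$ be the Khatri–Rao matrix with columns $\phi_m=x_m\otimes a_m/\sqrt P$.

*Lemma 4:* The left-hand side of (11) is at least $\mathbb E\mathcal J(\Phi)-o(M)$.

*Proof:* Given $(A,Y,Z)$, the columns of $S$ are independent Gaussian vectors. In subblock $p$, their means are $Q_pA^HR_p^{-1}y(n)$, and their covariance is

$$Q_p-Q_pA^HR_p^{-1}AQ_p .$$

The subtracted matrix has rank at most $K$ and norm at most $2$. By (8), the trace of the covariance is $M(1+o(1))$, uniformly in $p$.

Partition the rows of $\Theta$ into subblocks $\Theta_p$. The left-hand side of (11) then equals

$$\mathbb E\Big\|I-\sum_pQ_pA^HR_p^{-1}Y_p\Theta_p\Big\|_F^2+(1+o(1))Kr\,\mathbb E\|\Theta\|_F^2. \tag{16}$$

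Form $F$ and $\Psi$ by stacking the blocks

$$F_p=\frac{\varepsilon\sqrt P}rY_p\Theta_p,\qquad \Psi_p=\frac r{\varepsilon\sqrt P}R_p^{-1}AQ_p .$$

The sum in (16) is $\Psi^HF$. The first inequality in (4) is an event determined by $Y$, and on this event $Kr\|\Theta\|_F^2\ge(1-o(1))\kappa\|F\|_F^2$. Since $0\le\mathcal J\le M$, expression (16) is at least $\mathbb E\mathcal J(\Psi)-o(M)$.

Let $\Psi'$ have blocks $AQ_p/(\varepsilon\sqrt P)$. The norms $\|rR_p^{-1}-I\|$ are bounded by $r/\sigma^2=O(1)$, and by (3) their maximum tends to zero in probability. Thus $\mathbb E\|\Psi-\Psi'\|_F^2=o(M)$. By (15), we may replace $\Psi$ by $\Psi'$.

Finally,

$$\Psi'^HF=\Phi^HF+A^HF_0,\qquad F_0=\frac1{\varepsilon\sqrt P}\sum_pF_p .$$

Fix $(Y,Z)$, and consider the direct sum of $\mathbb C^{PK}$ with the posterior $L^2$ space of $\mathbb C^M$-valued variables. Let $e_m$ be the standard basis of $\mathbb C^M$. Then $\mathcal J(\Phi)$ is the sum of the squared distances of the orthonormal vectors $(0,e_m)$ from the subspace

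$$\{(\sqrt\kappa f,\Phi^Hf):f\in\mathbb C^{PK}\}.$$

Allowing an arbitrary additional term $(0,A^Hf_0)$ increases the dimension of this subspace by at most $K$. By Bessel's inequality, the sum decreases by at most $K$. Hence $\mathcal J(\Psi')\ge\mathcal J(\Phi)-K$, and $K=o(M)$. ∎

### E. Evaluation of the Residual

*Lemma 5:* We have

$$\frac1M\mathbb E\mathcal J(\Phi)\ge1-\frac q{\kappa+\max(L_1,q)}-o(1). \tag{17}$$

*Proof:* Put $\omega_m=\|x_m\|^2/P$. By Jensen's inequality and (8),

$$\sum_m|\omega_m-1|\,\mathbb E\|\bar a_m\|^2=o(M). \tag{18}$$

*1) The bound with $\kappa+q$.* Keep only the diagonal entries of $I-\Phi^HF$, and apply Jensen's inequality to each. Minimization over the columns of $F$ gives

$$\mathcal J(\Phi)\ge\sum_m\frac\kappa{\kappa+\omega_m\|\bar a_m\|^2}.$$

By convexity and (18), $\mathbb E\mathcal J(\Phi)/M\ge\kappa/(\kappa+q)-o(1)$.

*2) The bound with $\kappa+L_1$.* Write $\mathbb E_o[\Phi\Phi^H]=\Gamma+B$, where

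$$\Gamma=\bar\Phi\bar\Phi^H,\qquad B=\frac1P\sum_mx_mx_m^T\otimes C_m .$$

We first show that $B$ can be replaced by

$$B_0=I_P\otimes\frac1P\sum_mC_m .$$

Applying the definition of $\Lambda$ to each entry of the matrices $C_m$, and then using (8) and (10), gives

$$\mathbb E\|B-B_0\|_F^2\le\frac\Lambda{P^2}\sum_m\mathbb E\|C_m\|_F^2=o(M). \tag{19}$$

Let $\Sigma=\Gamma+B+\kappa I$ and $\Sigma_0=\Gamma+B_0+\kappa I$. Both $\Sigma^{-1}\bar\Phi$ and $\Sigma_0^{-1}\bar\Phi$ have $M$ columns and spectral norm at most $\kappa^{-1/2}$. The resolvent identity yields

$$\big|\operatorname{tr}(\Gamma\Sigma^{-1})-\operatorname{tr}(\Gamma\Sigma_0^{-1})\big|\le\frac{\sqrt M}\kappa\|B-B_0\|_F .$$

By (19), the expectation of the right-hand side is $o(M)$.

Put $H=P^{-1}\sum_mC_m+\kappa I_K$. The function

$$\Gamma\mapsto\operatorname{tr}\big[\Gamma(\Gamma+I_P\otimes H)^{-1}\big]$$

is concave on positive semidefinite matrices, because matrix inversion is operator convex. It is also invariant under conjugation by $U\otimes I_K$ for unitary $U$. Averaging over $U$ therefore gives

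$$\operatorname{tr}(\Gamma\Sigma_0^{-1})\le P\operatorname{tr}\big[\Gamma_0(\Gamma_0+H)^{-1}\big],\qquad \Gamma_0=\frac1P\sum_m\omega_m\bar a_m\bar a_m^H . \tag{20}$$

Since $H\succeq\kappa I$, the last trace is $\kappa^{-1}$-Lipschitz in $\Gamma_0$ for the trace norm. By (18), replacing $\Gamma_0$ by $\bar A\bar A^H/P$ changes the expected right-hand side of (20) by $o(M)$.

After this replacement, the matrix being inverted is

$$\frac1P\bar A\bar A^H+H=\frac1P\mathbb E_o[AA^H]+\kappa I .$$

The posterior probability of the event (3) tends to one in probability. Hence, with probability tending to one, this matrix is at least $(L_1+\kappa-o(1))I$. On the exceptional event, the right-hand side of (20) is still at most $PK=O(M)$. Consequently,

$$\mathbb E\operatorname{tr}(\Gamma\Sigma^{-1})\le\frac{Mq}{L_1+\kappa}+o(M).$$

Substitution into (14) completes the proof. ∎

### F. Proof of Theorem 1

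Lemmas 3–5 and $h\le2\eta$ imply

$$q\left(1-\frac1{\kappa+\max(L_1,q)}\right)\le2\eta+o(1). \tag{21}$$

Let $K\to\infty$ and then $\eta\to0$. By (13) and (21), every limit point $q_*$ of $q$ satisfies

$$q_*=0\qquad\text{or}\qquad L_2+\max(L_1,q_*)\le1 .$$

Thus $q_*=0$ if $L>1$, and $q_*\le1-L_2$ if $L\le1$.

It remains to show that $\mathbb E\,\mathrm{acc}\le q+o(1)$ for each fixed $\eta$. The original observation can be simulated from the improved $Y$ by adding independent noise. The list is therefore a randomized function of the improved $Y$, and it is independent of $W$.

Let $Z_m$ and $W_m$ be the columns of $Z$ and $W$. Choose $j(m)$ to maximize $|u_j^HZ_m|$. Then

$$\max_j|u_j^Ha_m|\le|u_{j(m)}^Ha_m|+2\max_j|u_j^HW_m| ,$$

and

$$\mathbb E\max_j|u_j^HW_m|^2\le\frac{1+\log J}{hK}=o(1).$$

The vector $u_{j(m)}$ depends only on $(Y,Z)$ and independent randomness. Therefore,

$$\mathbb E|u_{j(m)}^Ha_m|^2\le\mathbb E\|\bar a_m\|^2+\mathbb E\|C_m\|_F .$$

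By (10), the average of the last term over $m$ is $O(K^{-1/2})$. Since $\mathbb E\big|\|a_m\|^2-1\big|=o(1)$, normalizing the signatures has a vanishing effect. This proves $\mathbb E\,\mathrm{acc}\le q+o(1)$, and hence the theorem. ∎

## VI. DISCUSSION

The remarks below assume A1–A4 and $P/\log K\to\infty$.

*Estimation without uniqueness:* The exact covariance matrices contain $PK^2$ real numbers. Even with known powers, the signatures contain $(2K-1)M$ real parameters apart from their phases. Hence almost every channel admits a continuum of decompositions once $M>PK^2/(2K-1)\approx KP/2$. Theorem 2 nevertheless applies up to $KP$ users. For example, if $M=0.6KP$ and $L_2=0.1$, every signature is estimated with squared correlation at least $0.3-\delta$, although the PARAFAC decomposition is not unique.

*Subblocks and snapshots:* The capacity (6) is close to $KP$ when subblocks are the scarce resource. It is close to $\varepsilon\sqrt{KN}/(1+1/\rho)$ when snapshots are scarce. Thus, at fixed $N$, increasing $P$ eventually brings little benefit. This agrees qualitatively with the saturation observed in [1, Fig. 10], although that experiment is far from the present limit.

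*Accuracy:* For $L<1$, the smallest attainable average squared sine error lies asymptotically between $L_2$ and $L_1+L_2$. The estimator of Section IV is therefore nearly optimal when $L_1\ll L_2$. The lower bound $L_2$ is proportional to $\varepsilon^{-2}$. This dependence is not captured by the modified Cramér–Rao bound of [1], which treats the waveforms as known.

*Scope:* The converse uses Gaussian signals and a positive limit $L_2$. It is not proved for finite-alphabet signals or for exactly known covariance matrices. The converse needs only $P\to\infty$ and $P=o(K)$, whereas the estimator also needs $P\ge C\log K$. The exact optimal accuracy below the threshold, and the behavior at $L=1$, are not determined here.

## VII. CONCLUSIONS

A sharp user capacity has been obtained for blind spatial signature estimation with random power loading, under equal-power Rayleigh fading, Gaussian signals, and the limit A4. Above the capacity, no estimator has nonvanishing average correlation with the signatures. Below it, and with $P\ge C\log K$, a search over combinations of the sample covariance matrices finds a correlated estimate of every signature without knowledge of the powers. The search takes polynomial time when the number of subblocks is logarithmic.

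## APPENDIX
## PROOF OF LEMMA 1

Let $\mathcal I$ index the weights with $|d_j|>\theta$, and let $T_0$ be the sum of the remaining terms. For large $K$, we have $\|\mathbb ET_0\|\le2\theta$, and the remaining weights satisfy $|K^{-1}\sum d_j^2-L|\le2\theta$. Sums over $j$ in the first three steps refer to these weights.

*1) Spectral edge.* Wick's formula for complex Gaussian matrices [19] gives

$$\mathbb E\operatorname{tr}(T_0-\mathbb ET_0)^k=\sum_\pi K^{\#(\pi_0\pi)-k}\prod_{\mathfrak c\in\pi}\sum_jd_j^{|\mathfrak c|}. \tag{22}$$

Here $\pi_0$ is a fixed $k$-cycle, $\#$ counts cycles, and $\mathfrak c$ runs over the cycles of $\pi$. Centering removes the contractions within a single factor, so $\pi$ runs over the permutations of $k$ elements without fixed points.

Put $n=\lceil\sum_jd_j^2/\theta^2\rceil$. For $\ell\ge2$, we have $|\sum_jd_j^\ell|\le n\theta^\ell$. Hence (22) is bounded by its value for $n$ weights equal to $\theta$. For even $k$, this gives

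$$\mathbb E\|T_0-\mathbb ET_0\|^k\le K\theta^k\,\mathbb E\Big\|\sum_{j=1}^n\xi_j\xi_j^H-\frac nKI\Big\|^k .$$

When $n/K\to y>1$, the extreme eigenvalues of this uncentered Wishart matrix converge to $(\sqrt y\pm1)^2$ [20]. Gaussian concentration of its singular values gives the same limits in $L^k$ for $k\asymp\log^2K$. It follows that a median of $\|T_0\|$ is at most

$$2\sqrt{L+2\theta}+3\theta+o(1).$$

*2) Spectral distribution.* Fix $k$ in (22). Since $\#(\pi_0\pi)+\#\pi\le k+1$, permutations having a cycle of length at least three contribute $O_k(\theta)K$. Among the pairings, only the noncrossing ones contribute at order $K$. Thus, as $K\to\infty$ and then $\theta\to0$, the mean spectral distribution of $T_0$ converges to the semicircle law of variance $L$. The convergence is uniform over the admissible weights. For $z>2\sqrt L$, the Stieltjes transform of this law is

$$\mu(z)=\frac{z-\sqrt{z^2-4L}}{2L}.$$

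*3) Concentration.* Write $T_0=\mathsf X\mathsf D\mathsf X^H$, where $\mathsf X$ has columns $\xi_j$ and $\mathsf D=\operatorname{diag}\{d_j\}$. Since $\|\mathsf D\|_F^2=O(K)$ and $\|\mathsf D\|\le1$, we have $\|\mathsf X\mathsf D\|=O(1)$ with probability at least $1-e^{-K}$. On this set, the identity

$$\mathsf X\mathsf D\mathsf X^H-\mathsf X'\mathsf D\mathsf X'^H=(\mathsf X-\mathsf X')\mathsf D\mathsf X^H+\mathsf X'\mathsf D(\mathsf X-\mathsf X')^H$$

shows that $T_0$ is an $O(1)$-Lipschitz function of $\mathsf X$ in the Frobenius norm.

By Lipschitz extension and Gaussian concentration, fixed deviations of $\|T_0\|$ from its median have probability at most $e^{-cK}$. The same is true of $K^{-1}\operatorname{tr}f(T_0)$ for bounded Lipschitz $f$.

Consequently, for any prescribed $\gamma'>0$, we can choose $\theta$ so small that, for each $z\in[2\sqrt L+\gamma,\,3+\gamma]$,

$$\|T_0\|\le2\sqrt L+\gamma/2,\qquad \big|K^{-1}\operatorname{tr}(zI-T_0)^{-1}-\mu(z)\big|\le\gamma'$$

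with probability at least $1-e^{-cK}$.

*4) Large weights.* Let $\mathsf X_{\mathcal I}$ contain the vectors indexed by $\mathcal I$. Their number is bounded, and they are independent of $T_0$. Bernstein's inequality for Gaussian quadratic forms therefore gives

$$\big\|\mathsf X_{\mathcal I}^H(zI-T_0)^{-1}\mathsf X_{\mathcal I}-\mu(z)I\big\|\le2\gamma' \tag{23}$$

with probability at least $1-e^{-cK}$, after decreasing $c$.

The function $\mu$ is strictly decreasing, and $\mu(\psi(d))=1/\max(d,\sqrt L)$. For $z=\psi(d)+\gamma$, we thus have $d\mu(z)\le1-c_\gamma$ for a constant $c_\gamma>0$ independent of $d\le2$. Moreover,

$$T\preceq T_0+\max(d,0)\,\mathsf X_{\mathcal I}\mathsf X_{\mathcal I}^H .$$

For small $\gamma'$, (23) shows that the right-hand side is smaller than $zI$. This proves the upper bound.

For the lower bound, take $z=\psi(d)-\gamma\ge2\sqrt L+\gamma$. Then $d\mu(z)\ge1+c_\gamma$, after decreasing $c_\gamma$ if necessary. Let $j_0\in\mathcal I$ have weight $d$, and put $u=(zI-T_0)^{-1}\xi_{j_0}$. By (23),

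$$u^H(T-zI)u=-\xi_{j_0}^Hu+\sum_{j\in\mathcal I}d_j|\xi_j^Hu|^2\ge-\mu(z)+d\mu(z)^2-O(\gamma').$$

This is positive for small $\gamma'$, which completes the proof. ∎
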